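# Optimal Estimation in Infinite Dimensions when the Loss and the Variances of a Gaussian Prior are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regular finite-dimensional model, one estimator is asymptotically best for every bowl-shaped loss and every prior with a density. We ask whether such an estimator exists in infinite dimensions. Our model is a Gaussian shift with a known, bounded and boundedly invertible information operator. Under the prior, the components of the parameter are independent centered Gaussians with unknown variances $k^{-\gamma}\exp(g_k)$, $\gamma>1$. The regret of an estimator is its largest excess over the Bayes risk among all bowl-shaped losses with values in $[0,1]$. We show the following.

1. The regret is exactly a total variation distance.
2. Let $g$ be $\beta$-Hölder in $t=\log k$ with local constant $O(\omega(t))$, where $\beta$ and a nonincreasing doubling function $\omega$ are given. An estimator whose regret vanishes for all these priors exists if and only if either $\beta>1/2$ and $\omega(t)\to0$, or $\beta=1/2$ and $\sqrt t\,\omega(t)\to0$. A randomized shrunken sieve estimator then attains the best possible order of regret.
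3. No estimator has vanishing regret for all regularly varying variances, even if $\gamma$ is known.

Existence carries over to Gaussian regression and log-spectrum estimation if $\gamma>2$, and to infinite Gaussian autoregressions and log-density estimation if $\gamma>5$.

## 1. Introduction

He and Ploberger (manuscript) set out to extend the Hájek–Le Cam theory to parameters $\theta=(\theta_1,\theta_2,\ldots)$ with infinitely many components. Their starting point is that maximum likelihood no longer supplies a canonical estimator. They give the $\theta_k$ independent Gaussian priors $G(0,c_k^2)$ with $k^8c_k\to0$ and compare estimators by average risk. They argue that a shrunken sieve estimator is optimal for bowl-shaped functions of a linear functional, and for certain bounded functions of a quadratic form.

That estimator is built from the $c_k$, whereas the strength of the classical theory is that its estimator needs neither the prior nor the loss. He and Ploberger suggest two ways of removing the prior: order selection by AIC when the $c_k$ decay exponentially, and, as an open direction, empirical Bayes estimation when they follow a power law. We take up the question behind both suggestions. *Is there one estimator which is asymptotically best for every bowl-shaped loss on the sequence space and for every prior in a nonparametric class?*

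The following versions of their examples will be covered.

- **(a) Regression.** We observe $f(t/n)+u_t$, $t\le n$, with i.i.d. $G(0,1)$ errors and $f(x)=\sum\theta_k\cos((k-1)\pi x)$.
- **(b) Log-spectrum.** We observe $n$ consecutive values of a centered stationary Gaussian process whose spectral density satisfies $\log f(x)=\sum\theta_k\cos((k-1)x)$.
- **(c) Infinite autoregression.** The data are as in (b), but $\theta=(\sigma^2,\alpha_1,\alpha_2,\ldots)$ and $f(x)=\sigma^2/(2\pi|1-\sum\alpha_k e^{ikx}|^2)$.
- **(d) Density estimation.** We observe $n$ i.i.d. variables on $[0,1]$ with density $f(x)\propto\exp(\sum\theta_k\cos(k\pi x))$.

For a Gaussian shift with a well-conditioned information operator, we give a necessary and sufficient condition within a Hölder scale of variance sequences. The critical quantity is the smoothness of the variances as a function of the index, and its critical value is $1/2$. The smoothness of $f$ plays no role in that model. It enters only when we pass to the examples, where we need $c_k^2=k^{-\gamma+o(1)}$ with $\gamma>2$ in (a) and (b), and $\gamma>5$ in (c) and (d).

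The closest earlier results concern narrower families of losses.

Adaptation with exact constants for squared error goes back to Efromovich and Pinsker (1984), from whom we take the idea of estimating variances on blocks. Beran and Dümbgen (1998) treat monotone shrinkage. Ma, Foster and Stine (2015) approach the Bayes risk under squared error for Gaussian priors with unknown decreasing variances. Matsuda (2022) obtains simultaneous sharp minimaxity for a family of quadratic losses.

Optimality for linear functionals under an estimated or misspecified Gaussian prior is studied in kriging; see Putter and Young (2001) and Kirchner and Bolin (2022). Knapik et al. (2016) obtain convergence rates when the exponent of a power law prior is estimated. In the minimax framework, global and pointwise losses can conflict (Cai, Low and Zhao (2007)). We know of no earlier result giving the exact Bayes risk for all bowl-shaped losses at once when an infinite-dimensional prior is unknown.

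## 2. Main Theorems

Let $\theta\in\ell^2$, and let $\xi$ be a sequence of independent standard normals. We observe

$$X=\sqrt n\,\theta+A^{-1/2}\xi,\qquad \kappa^{-1}I\le A\le\kappa I. \tag{1}$$

The information operator $A$ is known and need not be diagonal. A bounded operator $B$ acts on noise through the almost surely convergent series $\sum_l B_{kl}\xi_l$. Estimators take values in $\mathbb R^{\mathbb N}$ and may be randomized.

A Borel function $\phi:\mathbb R^{\mathbb N}\to[0,1]$ is *bowl-shaped* if all the sets $\{\phi\le t\}$ are convex and symmetric. The *regret* of an estimator $T$ under a prior $\Pi$ is

$$R_n(T,\Pi)=\sup_\phi\Big\{E\phi(T-\theta)-\inf_{T'}E\phi(T'-\theta)\Big\}.$$

Expectations are over both $\theta$ and the data. The competitor $T'$ may depend on $\Pi$ and $\phi$. The supremum is taken afresh for each $n$, so it includes every normalization of every loss. In particular, $P(\|T-\theta\|\le t)$ is within $R_n$ of its largest possible value for every Borel seminorm and every $t$.

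For positive $c_k$ with $\sum c_k^2<\infty$, let $\Pi_c=\bigotimes G(0,c_k^2)$. We call a sequence $T_n$ *canonical* for a class of sequences $c$ if $R_n(T_n,\Pi_c)\to0$ for every $c$ in the class.

Put $\vartheta=\sqrt n\,\theta$, $\lambda_k=nc_k^2$ and $\Lambda=\operatorname{diag}(\lambda_k)$. Under $\Pi_c$ the posterior of $\vartheta$ is $G(\vartheta^*,V)$, where

$$V=(A+\Lambda^{-1})^{-1},\qquad \vartheta^*=VAX.$$

We write $\|\cdot\|_{TV}$ for the supremum over events.

**Theorem 1.** *In model (1), let $T$ be any estimator and put $h=\sqrt n\,T-\vartheta^*$. Let $e\sim G(0,V)$ and a fair sign $\sigma$ be independent of each other and of $h$. Then*

$$R_n(T,\Pi_c)=\|\mathcal L(e+\sigma h)-\mathcal L(e)\|_{TV}.$$

*Proof.* The class of losses is invariant under scaling. The Bayes error $\vartheta^*-\vartheta$ has law $G(0,V)$ and is independent of $h$. By symmetry, the risk of $T$ is therefore $E\phi(e+\sigma h)$. By Anderson's inequality, translation cannot increase the centered Gaussian measure of a symmetric convex Borel set (Bogachev (1998), Theorem 2.8.10). So the Bayes risk is $E\phi(e)$, which proves "$\le$".

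For the converse, keep only the first $k$ coordinates, and let $V_k$ be the corresponding block of $V$. The density of $\mathcal L(e+\sigma h)$ with respect to $\mathcal L(e)$ is then

$$L_k(x)=E\big[\cosh(h'V_k^{-1}x)\exp(-h'V_k^{-1}h/2)\big].$$

It is convex and even, so $1\{L_k>1\}$ is a bowl-shaped loss. Its excess risk is the total variation distance between the $k$-dimensional marginals. Let $k\to\infty$. ∎

The convexity used here is familiar from testing theory (Birnbaum (1955)). The theorem says that an estimator is optimal exactly when its deviation from the Bayes rule, given a random sign, cannot be *detected* against the Bayes error. In a fixed finite dimension this forces the standardized deviation to vanish. In high dimension a large deviation can be undetectable, which leaves room for learning the prior.

We now describe the priors. Let $0<\beta\le1$. Let $\omega:[0,\infty)\to(0,1]$ be nonincreasing and *doubling*, meaning that $\inf_t\omega(2t)/\omega(t)>0$. The class $\mathcal C(\beta,\omega)$ consists of the positive square summable $c$ for which, with some $\gamma>1$ and $L<\infty$,

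$$c_k^2=k^{-\gamma}\exp(g_k),\qquad |g_l-g_k|\le L\,\omega(\log k)\Big(\frac{l-k}{k}\Big)^{\beta}\quad(k\le l\le2k). \tag{2}$$

Here $\gamma$, $L$ and $g$ are unknown. The function $\omega$ may tend to zero as slowly as we please. Already $\beta=1$ and $\omega(t)=1/(1+t)$ admit all variances $ak^{-\gamma}(\log(k+1))^b$ with $a>0$, $\gamma>1$ and $b\in\mathbb R$. Put

$$\varepsilon_n=\omega(\log n),\qquad r_n=\begin{cases}\varepsilon_n,&\beta>1/2,\\ \min(1,\varepsilon_n\sqrt{\log n}),&\beta=1/2,\\ 1,&\beta<1/2.\end{cases}$$

For $\beta\ge1/2$ we construct an estimator $\hat\theta_n$ in four steps. We call $J_j=\{2^j,\ldots,2^{j+1}-1\}$ the $j$-th octave.

1. With fresh standard normals $\tilde\xi$, put $Z=X+(\kappa I-A^{-1})^{1/2}\tilde\xi$. Under $\Pi_c$ the $Z_k$ are independent $G(0,\lambda_k+\kappa)$. For a finite set $B$, let $U_B=|B|^{-1}\sum_{l\in B}(Z_l^2-\kappa)$, and write $U_j=U_{J_j}$.

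2. Put $j_1=\lceil\sqrt{\log n}\,\rceil$, $m=2^{j_1}-1$ and $\hat x_j=\varepsilon_n^2\,2^j\min(1,U_j^2)$. Let $\hat\jmath$ be the first $j\ge j_1$ with $\hat x_j<1$. Put
$$\hat\gamma=\log_2(U_{\hat\jmath-2}/U_{\hat\jmath-1}),\qquad s=\lceil4\log_2(1/\varepsilon_n)\rceil,\qquad N=2^{\hat\jmath+s}-1.$$

3. For $j_1\le j<\hat\jmath$, cut $J_j$ into $\hat b_j$ intervals of equal length, where $\hat b_j$ is the largest power of two not exceeding $\hat x_j^{1/(2\beta+1)}$. Let $B(k)$ be the interval containing $k$. For $2^{\hat\jmath}\le k\le N$, let $B(k)=J_{\hat\jmath-1}$. Put
$$\hat\lambda_k=U_{B(k)}\,\frac{k^{-\hat\gamma}}{|B(k)|^{-1}\sum_{l\in B(k)}l^{-\hat\gamma}},\qquad m<k\le N. \tag{3}$$

4. Put $\hat p_k=0$ for $k\le m$ and $\hat p_k=1/\hat\lambda_k$ for $m<k\le N$. Let $P_N$ project on the first $N$ coordinates, and let $A_N$ be the leading $N\times N$ block of $A$. Define
$$\sqrt n\,\hat\theta_n=\big(A_N+\operatorname{diag}(\hat p_k)\big)^{-1}P_NAX, \tag{4}$$
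with all later coordinates equal to zero.

If $\hat\jmath$ does not exist, or $\hat\jmath<j_1+2$, or an average used in $\hat\gamma$ or (3) is not positive, take $N=m$.

Formula (4) shrinks the sieve ML estimator of order $N$. The artificial noise affects only the order and the amount of shrinkage.

**Theorem 2.** *In model (1), let $\beta\ge1/2$ and $\omega(t)\to0$. For every $c\in\mathcal C(\beta,\omega)$,*

$$R_n(\hat\theta_n,\Pi_c)=O(r_n).$$

*If $r_n\to0$, then also $R_n(\hat\theta_n,\Pi)\to0$ for every prior $\Pi\ll\Pi_c$.*

**Theorem 3.** *In model (1), fix $\beta$, $\omega$ and $\gamma>1$. For every sequence of estimators $T_n$ and every infinite set of sample sizes, there is $c\in\mathcal C(\beta,\omega)$ with exponent $\gamma$ such that, along this set,*

$$\limsup R_n(T_n,\Pi_c)/r_n>0.$$

*If $\beta<1/2$, then $c$ can be chosen so that $\limsup R_n(T_n,\Pi_c)=1$.*

Together these theorems give our main result.

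> **In model (1), a canonical estimator for $\mathcal C(\beta,\omega)$ exists if and only if either $\beta>1/2$ and $\omega(t)\to0$, or $\beta=1/2$ and $\sqrt t\,\omega(t)\to0$.**

The value $1/2$ has a simple explanation. Consider $d$ coordinates on which prior and data carry comparable weight. A relative error $\delta$ in their variances produces a deviation of squared length about $d\delta^2$. This is undetectable if $d\delta^2\ll\sqrt d$. The best attainable error is $d^{-\beta/(2\beta+1)}$, which is $o(d^{-1/4})$ precisely when $\beta>1/2$.

Theorem 2 also gives an analogue of Le Cam's (1953) theorem that superefficiency is confined to null sets.

**Corollary.** *In model (1), suppose $r_n\to0$. For any estimators $T_n$ and bowl-shaped losses $\phi_n$, the set of $\theta$ at which*

$$\liminf_n\big[E_\theta\phi_n(\hat\theta_n-\theta)-E_\theta\phi_n(T_n-\theta)\big]>0$$

*is $\Pi_c$-null for every $c\in\mathcal C(\beta,\omega)$.*

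*Proof.* Otherwise, condition $\Pi_c$ on this set. Fatou's lemma then contradicts Theorem 2. ∎

Since $\omega$ may decrease arbitrarily slowly, one might hope to dispense with it. This is impossible.

**Theorem 4.** *In model (1), fix $\gamma>1$. No estimator is canonical for the class of all $c$ with $k(c_{k+1}^2/c_k^2-1)\to-\gamma$.*

The proofs of Theorems 2–4, and of the two theorems below, are in the appendix.

## 3. Order Estimation and Asymptotic Equivalence

For exponentially decaying variances, He and Ploberger report that, in a special regression model, the distance between the AIC sieve estimator and the Bayes rule is negligible relative to the total estimation error. Our criterion is finer, and it separates the two estimators.

**Theorem 5.** *Consider model (1).*

1. *Let $A=I$ and $\sqrt n\,T_{n,k}\in\{0,X_k\}$ for all $k$, as for a sieve estimator of any data-dependent order. If $c\in\mathcal C(\beta,\omega)$ and $\omega(t)\to0$, then $R_n(T_n,\Pi_c)\to1$. If $c_k^2=a\exp(-bk)$ with $a,b>0$, then $\liminf R_n(T_n,\Pi_c)>0$.*
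2. *For general $A$, if $r_n\to0$, there is one estimator which is canonical both for $\mathcal C(\beta,\omega)$ and for all variances $a\exp(-bk)$, $a,b>0$.*

We turn to examples (a)–(d). Following a proposal of He and Ploberger, we use asymptotic equivalence. In (c) and (d) the equivalent Gaussian model is nonlinear in $\theta$ and its information operator is unknown, so a further argument is needed.

Let $\Theta=\ell^1$ in (a), (b) and (d). In (c), let $\Theta$ be the open subset of $\ell^1$ on which $\sigma^2>0$ and $1-\sum\alpha_kz^k$ has no zero with $|z|\le1$. Regret is defined as before, with the data of the example.

**Theorem 6.** *Suppose $r_n\to0$. Put $\gamma_0=2$ in (a) and (b), and $\gamma_0=5$ in (c) and (d). In each model there is one sequence of randomized estimators whose regret tends to zero under every prior $\Pi$ on $\Theta$ such that $\Pi\ll\Pi_c$ for some $c\in\mathcal C(\beta,\omega)$ with exponent $\gamma>\gamma_0$.*

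This includes Gaussian priors conditioned on the stationarity region in (c).

The theorem also bears on the comparison of long-run variance estimators raised by Andrews (1991). In (b) the long-run variance is $2\pi f(0)$, and $\log f(0)=\sum\theta_k$. Under each of these priors, the sum of the estimated coefficients maximizes the probability of being within $t$ of $\log f(0)$, up to an error that vanishes uniformly in $t$. The same coefficients are optimal in this sense for every $L^p$ distance between log-spectra, $1\le p\le\infty$.

## 4. Concluding Remarks

As in He and Ploberger, optimality here refers to risks averaged over a prior. We make no minimax claim over balls of parameters.

The losses used in Theorems 3 and 4 resolve the fluctuations of a quadratic form around its mean. These theorems therefore do not exclude weaker properties, such as a ratio of mean squared errors tending to one.

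The necessary and sufficient condition is proved for model (1). For the four examples we prove existence, and we do not claim that the bounds $\gamma_0$ are sharp. The estimators of Theorem 6 are explicit only to the extent that the equivalence maps are. It would be useful to know whether penalized likelihood with estimated variances is canonical without any randomization.

## 5. References

Andrews, D.W.K. (1991): Heteroskedasticity and autocorrelation consistent covariance matrix estimation. Econometrica 59, 817–858.

Assouad, P. (1983): Deux remarques sur l'estimation. C. R. Acad. Sci. Paris 296, 1021–1024.

Beran, R. and L. Dümbgen (1998): Modulation of estimators and confidence sets. Annals of Statistics 26, 1826–1856.

Birnbaum, A. (1955): Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Annals of Mathematical Statistics 26, 21–36.

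Bogachev, V.I. (1998): *Gaussian Measures*. American Mathematical Society.

Brown, L.D. and M.G. Low (1996): Asymptotic equivalence of nonparametric regression and white noise. Annals of Statistics 24, 2384–2398.

Cai, T.T., M.G. Low and L.H. Zhao (2007): Trade-offs between global and local risks in nonparametric function estimation. Bernoulli 13, 1–19.

Efromovich, S.Y. and M.S. Pinsker (1984): A learning algorithm for nonparametric filtering. Automation and Remote Control 45, 1434–1440.

Golubev, G.K., M. Nussbaum and H.H. Zhou (2010): Asymptotic equivalence of spectral density estimation and Gaussian white noise. Annals of Statistics 38, 181–214.

Grama, I. and M. Nussbaum (1998): Asymptotic equivalence for nonparametric generalized linear models. Probability Theory and Related Fields 111, 167–214.

He, J. and W. Ploberger: Optimal estimation when the parameter space is of infinite dimension. Manuscript, Washington University in St. Louis.

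Ingster, Y.I. and I.A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kirchner, K. and D. Bolin (2022): Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. Annals of Statistics 50, 1038–1065.

Knapik, B.T., B.T. Szabó, A.W. van der Vaart and J.H. van Zanten (2016): Bayes procedures for adaptive inference in inverse problems for the white noise model. Probability Theory and Related Fields 164, 771–813.

Le Cam, L. (1953): On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. University of California Publications in Statistics 1, 277–329.

Ma, Z., D. Foster and R. Stine (2015): Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Matsuda, T. (2022): Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

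Nussbaum, M. (1996): Asymptotic equivalence of density estimation and Gaussian white noise. Annals of Statistics 24, 2399–2430.

Putter, H. and G.A. Young (2001): On the effect of covariance function estimation on the accuracy of kriging predictors. Bernoulli 7, 421–438.

## 6. Appendix: Proofs of the Theorems

### 6.1 Notation and two lemmas

We write $\|\cdot\|$ for the $\ell^2$ norm and the operator norm, and $\|\cdot\|_{(p)}$ for the Schatten norms. Thus $\|\Psi\|_{(4)}^2=\|\Psi\Psi'\|_{(2)}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the indices of coordinates and octaves. Put

$$S=I+\Lambda,\qquad D=\Lambda S^{-1},\qquad \Sigma=\Lambda+A^{-1},\qquad y=\Sigma^{-1}X.$$

Under $\Pi_c$ the sequence $y$ is $G(0,\Sigma^{-1})$. We shall use

$$\vartheta^*=\Lambda y,\qquad AX=A\vartheta^*+y,\qquad V=\Lambda-\Lambda\Sigma^{-1}\Lambda, \tag{5}$$

$$\kappa^{-1}S\le\Sigma\le\kappa S,\qquad \kappa^{-1}D\le V\le\kappa D. \tag{6}$$

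**Lemma 1.** *Let $M\ge0$ have finitely many nonzero entries and satisfy $\operatorname{tr}[(MV)^2]\le1$. With $h$ as in Theorem 1, put $\mu=E\exp(-h'Mh/4)$. Then, for all $t>0$,*

$$R_n(T,\Pi_c)\ge(1-\mu)/6,\qquad R_n(T,\Pi_c)\ge1-4t^{-2}-\mu\exp(t).$$

*Proof.* Condition on $h$ and diagonalize. Then $(e+h)'M(e+h)=\sum a_i(\zeta_i+u_i)^2$, where the $\zeta_i$ are independent standard normals, $a_i\ge0$, $\sum a_i^2\le1$ and $\sum a_iu_i^2=h'Mh$.

A noncentral chi-square is a Poisson mixture of central ones. Hence this sum has the law of $Q+Q_1$, where $Q=e'Me$ is independent of $Q_1=\sum a_i\chi^2_{2N_i}$ and the $N_i$ are independent Poisson variables with means $u_i^2/2$. After averaging over $h$, the variables $Q$ and $Q_1$ are still independent, and

$$\operatorname{Var}Q\le2,\qquad E\exp(-Q_1/2)=E\exp\Big(-\sum\frac{a_iu_i^2}{2(1+a_i)}\Big)\le\mu.$$

Take the loss which rises linearly from 0 to 1 as $x'Mx$ goes from $EQ-2$ to $EQ+4$. Since $P(|Q-EQ|\le2)\ge1/2$, its excess risk is at least $E\min(Q_1,2)/12\ge(1-\mu)/6$.

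For the second bound, take the loss $1\{x'Mx>EQ+t\}$. Use Chebyshev's inequality and $P(Q_1\le2t)\le\mu\exp(t)$. ∎

The next lemma is a second moment calculation of the kind used in signal detection (Ingster and Suslina (2003)).

**Lemma 2.** *Let $\Psi$ be a Hilbert–Schmidt operator and $\sigma$ a sequence of independent fair signs. Let $e\sim G(0,\Omega)$ be independent of $\sigma$, with $\Omega\ge I/K$. Then*

$$\|\mathcal L(e+\Psi\sigma)-\mathcal L(e)\|_{TV}\le2K\|\Psi\|_{(4)}^2.$$

*Proof.* It suffices to treat the first $k$ coordinates. Put $u=\Omega_k^{-1/2}P_k\Psi\sigma$, and let $\Gamma$ be its covariance. Then $E\exp(t'u)\le\exp(t'\Gamma t/2)$ for all vectors $t$, and $a:=\|\Gamma\|_{(2)}\le K\|\Psi\|_{(4)}^2$. We may assume $a\le1/2$.

Let $\tilde u$ be an independent copy of $u$, and let $\zeta$ be an independent standard normal vector. The chi-square divergence satisfies

$$\begin{aligned}1+\chi^2&=E\exp(u'\tilde u)\le E\exp(u'\Gamma u/2)=E\exp(u'\Gamma^{1/2}\zeta)\\&\le E\exp(\zeta'\Gamma^2\zeta/2)=\det(I-\Gamma^2)^{-1/2}\le(1-a^2)^{-1/2}\le1+a^2.\end{aligned}$$

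The total variation distance is at most $\sqrt{\chi^2}\le a$. ∎

### 6.2 From estimated variances to all losses

To cover absolutely continuous priors and nonlinear models, we enlarge the experiment. Fix an integer $m$ and put $\nu=n^{-1/4}$. First we observe

$$W=P_m(\sqrt\nu\,\vartheta+\xi^0),$$

where $\xi^0$ is fresh standard noise. Then we observe $X$ as in (1), where $A=A(W)$ may now depend on $W$, with the same bounds. Define $Z$ as before.

Under $\Pi_c$ the posterior of $\vartheta$ is $G(\vartheta^{**},V_W)$, where

$$V_W=(A+\nu P_m+\Lambda^{-1})^{-1}\ge\frac{D}{\kappa+1},\qquad \vartheta^{**}=V_W(AX+\sqrt\nu\,W).$$

Let $\hat\vartheta$ be the right side of (4). For now, $N\ge m$ and $\hat p_k\ge0$ are arbitrary functions of $(|Z_k|)_{k>m}$, with $\hat p_k=0$ for $k\le m$. Put

$$q_k=\frac{\lambda_k}{(1+\lambda_k)^2},\qquad \delta_k=\begin{cases}1-\lambda_k\hat p_k,&k\le N,\\1,&k>N,\end{cases}$$

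and

$$\Delta_n=\|\mathcal L(\hat\vartheta-\vartheta\mid W)-G(0,V_W)\|_{TV}.$$

**Proposition.** *Suppose $\lambda_k\ge1$ for $k\le m$. Let $\mathcal E$ be an event determined by $(|Z_k|)_{k>m}$ on which $1/2\le\lambda_k\hat p_k\le2$ for $m<k\le N$, and $\lambda_k\le1$ for $k>N$. Then, under $\Pi_c$, with $K$ depending only on $\kappa$,*

$$E\Delta_n\le P(\mathcal E^c)+K\Big(\nu m+\sum_{k\le m}\lambda_k^{-1}+\sum_kq_k^2\|\delta_k1_{\mathcal E}\|_{L^8}^4\Big)^{1/2}. \tag{7}$$

*Proof.* Given $W$, the law of $D^{-1/2}(\hat\vartheta-\vartheta)$ is the convolution of the law of $D^{-1/2}(\hat\vartheta-\vartheta^{**})$ with a centered Gaussian whose covariance is at least $I/(\kappa+1)$. We may represent this Gaussian by a fresh vector, independent of everything else given $W$.

Consequently, removing any random term $v$ from $D^{-1/2}(\hat\vartheta-\vartheta^{**})$ costs at most $KE\|v\|$ in expected total variation. Replacing the whole vector by zero on $\mathcal E^c$ costs at most $P(\mathcal E^c)$.

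*Step 1: the side information.* From $V_W=V-\nu VP_mV_W$ we get

$$\vartheta^{**}-\vartheta^*=VP_m\big(\sqrt\nu\,\xi^0+\nu(\vartheta-\vartheta^{**})\big).$$

By (6), $\|D^{-1/2}V\|\le\kappa$. So we can replace $\vartheta^{**}$ by $\vartheta^*$ at a cost of $K\sqrt{\nu m}$.

*Step 2: a formula for the deviation.* Write $P=P_N$ and $P^\perp=I-P$. Let $\hat V$ be the inverse matrix in (4), extended by zero. By (5),

$$\hat\vartheta-\vartheta^*=\hat V\big[P\operatorname{diag}(\delta_k)y+PAP^\perp\Lambda y\big]-P^\perp\Lambda y.$$

On $\mathcal E$ we have $|\delta_k|\le1$, $\hat V\le2\kappa D$ and $\|P^\perp S\|\le2$. Hence

$$D^{-1/2}(\hat\vartheta-\vartheta^*)=HD^{1/2}\operatorname{diag}(\delta_k)\Sigma^{-1}X,$$

where

$$H=D^{-1/2}\hat VD^{-1/2}\big[P+D^{1/2}PAP^\perp SD^{1/2}\big]-P^\perp S,\qquad \|H\|\le K.$$

The operator $\Sigma^{-1}\Lambda=I-\Sigma^{-1}A^{-1}$ has norm at most $1+\kappa^2$, and $E\|\Lambda^{-1}P_m\vartheta\|^2=\sum_{k\le m}\lambda_k^{-1}$. So replacing $X$ by $X-P_m\vartheta$ has a cost allowed by (7). It remains to treat

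$$u=HF\,S^{1/2}\Sigma^{-1}(X-P_m\vartheta),\qquad F=\operatorname{diag}\big(\sqrt{q_k}\,\delta_k1_{\mathcal E}\big).$$

*Step 3: independent signs.* Put $O_1=(\kappa A)^{-1/2}$ and $O_2=(I-O_1^2)^{1/2}$. Define

$$\zeta^{(1)}=O_1\xi+O_2\tilde\xi,\qquad \zeta^{(2)}=O_2\xi-O_1\tilde\xi.$$

Let $\zeta^{(3)}_k=\vartheta_k/\sqrt{\lambda_k}$ for $k>m$, and take fresh standard normals for $k\le m$. Given $W$, all the $\zeta_k^{(i)}$ are independent standard normals. We have $\xi=O_1\zeta^{(1)}+O_2\zeta^{(2)}$ and $\|S^{1/2}\Sigma^{-1}S^{1/2}\|\le\kappa$. Therefore

$$u=HF\sum_{i=1}^3B_i\zeta^{(i)},$$

where the $B_i$ depend only on $W$ and $\|B_i\|\le K$.

For $k>m$ we have $Z_k=\sqrt\kappa\,\zeta_k^{(1)}+\sqrt{\lambda_k}\,\zeta_k^{(3)}$. Multiplying the $k$-th triple $(\zeta_k^{(1)},\zeta_k^{(2)},\zeta_k^{(3)})$ by a sign thus leaves $H$ and $F$ unchanged. It also preserves the joint law. So, given $W$, the vector $u$ has the law of $\Psi\sigma$, where

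$$\Psi=HF\sum_iB_i\operatorname{diag}(\zeta^{(i)})$$

and $\sigma$ is an independent sequence of fair signs. Since $\sum q_k<\infty$, the operator $\Psi$ is almost surely Hilbert–Schmidt. By Lemma 2 and the convexity of total variation, removing $u$ costs at most $KE\|\Psi\|_{(4)}^2$.

*Step 4: the Schatten norm.* Let $B=B_i$, $\zeta=\zeta^{(i)}$ and $\Gamma=B'F^2B$. Since $\Gamma^2\le\|B\|^2B'F^4B$,

$$\|FB\operatorname{diag}(\zeta)\|_{(4)}^4=\sum_{k,l}\zeta_k^2\zeta_l^2\Gamma_{kl}^2\le\sum_k\zeta_k^4(\Gamma^2)_{kk}\le K\sum_lF_{ll}^4\sum_kB_{lk}^2\zeta_k^4.$$

By Minkowski's inequality, applied given $W$, the inner sum has $L^2$ norm at most $K$. By the Cauchy–Schwarz inequality, the expectation of the right side is at most $K\sum_lq_l^2\|\delta_l1_{\mathcal E}\|_{L^8}^4$. This proves (7). ∎

By Anderson's inequality, every estimator in the enlarged experiment has conditional risk, given $W$, at least $\int\phi\,dG(0,V_W)$. So the regret of $\hat\vartheta/\sqrt n$ under $\Pi_c$ is at most $E\Delta_n$, even against competitors who observe $W$.

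If $d\Pi=\pi\,d\Pi_c$, put $\pi_n=E[\pi(\theta)\mid W]$. The same argument shows that the regret under $\Pi$ is at most

$$E[\pi_n\Delta_n]+E|\pi(\theta)-\pi_n|, \tag{8}$$

with expectations under $\Pi_c$.

If $m\to\infty$, the second term tends to zero. Indeed, $\pi$ can be approximated in $L^1$ by bounded continuous functions of finitely many coordinates, and $n^{-3/8}W_k\to\theta_k$ in probability. The $\pi_n$ are uniformly integrable, so the first term tends to zero whenever $E\Delta_n\to0$.

### 6.3 Proof of Theorem 2

By the preceding paragraphs, it suffices to prove the following lemma. It allows other starting octaves for later use.

**Lemma 3.** *Let $\beta\ge1/2$, $\omega(t)\to0$ and $c\in\mathcal C(\beta,\omega)$. Construct the estimator with any deterministic $j_1\ge\sqrt{\log n}$ such that eventually $2^{j_1}\le n^{1/\rho}$, for a fixed $\rho>\max(4,\gamma+1)$. Then $E\Delta_n=O(r_n)$.*

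*Proof.* Throughout, $n$ is large. Write $\varepsilon=\varepsilon_n$ and $\omega_j=\omega(j\log2)$. The doubling property gives $\varepsilon\ge(\log n)^{-K}$, and $\omega_j\asymp\varepsilon$ when $j\asymp\log n$. By (2), $c_k^2=k^{-\gamma+o(1)}$.

It follows that $\nu m$ and $\sum_{k\le m}\lambda_k^{-1}$ are bounded by a negative power of $n$. So is $\sum_{k\le m}q_k^2$. All these terms are $o(\varepsilon^2)$.

*Deterministic quantities.* Let $\bar\lambda_B$ be the average of the $\lambda_k$ over $B$, and write $\bar\lambda_j=\bar\lambda_{J_j}$. On $J_j$ we have $\lambda_k\asymp\bar\lambda_j$, and

$$\log_2(\bar\lambda_j/\bar\lambda_{j+1})=\gamma+O(\omega_j+2^{-j}). \tag{9}$$

Put

$$I_j=2^j\min(1,\bar\lambda_j^2),\qquad x_j=\varepsilon^2I_j,\qquad b_j=x_j^{1/(2\beta+1)}.$$

Let $j_*$ be the first $j\ge j_1$ with $\bar\lambda_j\le1$, and let $j_0$ be the first with $x_j<1$. Then $j_*\sim\gamma^{-1}\log_2n$ and $j_0\sim2(2\gamma-1)^{-1}\log_2n$.

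The sequence $x_j$ starts from $x_{j_1}\to\infty$ and doubles at each step before $j_*$. From $j_*$ on, its successive ratios are $2^{1-2\gamma+o(1)}<1/2$. Therefore

$$x_{j_0}\asymp1,\qquad \sum_{j=j_1}^{j_0+1}x_j^{-a}=O(1)\quad\text{for every }a>0. \tag{10}$$

*The good event.* For $j_1\le j\le j_0+1$, call $B\subset J_j$ a candidate if it is $J_j$ itself, or an interval in a partition of $J_j$ into $2^i\in[b_j/4,2b_j]$ equal intervals. Each index lies in at most five candidates.

Put $d_B=U_B/\bar\lambda_B-1$. The moment inequality for sums of independent variables gives, for every candidate,

$$\|d_B\|_{L^8}\lesssim(b_j/I_j)^{1/2}=\varepsilon b_j^{-\beta}. \tag{11}$$

Let $\mathcal E$ be the event that $|d_B|\le\sqrt\varepsilon$ for all candidates. By Markov's inequality and (10),

$$P(\mathcal E^c)\lesssim\varepsilon^4\sum_jb_j^{1-8\beta}\lesssim\varepsilon^4.$$

On $\mathcal E$ we have $\hat x_j/x_j\to1$ uniformly for $j_1\le j\le j_0+1$. Hence $|\hat\jmath-j_0|\le1$, and every block used in (3) is a candidate. By (9),

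$$|\hat\gamma-\gamma|\lesssim\Xi:=\varepsilon+\sum_{j=j_0-3}^{j_0}|d_{J_j}|.$$

Here $\|\Xi\|_{L^8}\lesssim\varepsilon$, and $\Xi\lesssim\sqrt\varepsilon$ on $\mathcal E$.

*Errors in the variances.* With $B=B(k)$, the ratio $\hat\lambda_k/\lambda_k$ is $1+d_B$ times a weighted average of the numbers $(l/k)^{\hat\gamma-\gamma}\exp(g_l-g_k)$, $l\in B$. So on $\mathcal E$, for $k\in J_j$,

$$\Big|\log\frac{\hat\lambda_k}{\lambda_k}\Big|\lesssim\begin{cases}|d_{B(k)}|+(\omega_j+\Xi)b_j^{-\beta},&j_1\le j<\hat\jmath,\\ (j-\hat\jmath+1)\,\Xi,&\hat\jmath\le j<\hat\jmath+s.\end{cases} \tag{12}$$

Since $\omega_{j_1}\to0$ and $s\sqrt\varepsilon\to0$, these bounds tend to zero uniformly. Thus $\mathcal E$ satisfies the conditions of the Proposition, and (12) also bounds $|\delta_k|$.

*Summation.* We have $\sum_{k\in J_j}q_k^2\lesssim I_j(1+\bar\lambda_j)^{-2}$. Split the last sum in (7) into four ranges.

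- For $j_1\le j\le j_*/2$, use $|\delta_k|\le1$. The total is at most $n^{1/(2\gamma)-1+o(1)}=o(\varepsilon^2)$.
- For the remaining $j\le j_0-2$, we have $\omega_j\lesssim\varepsilon$. By (11) and (12), octave $j$ contributes at most a constant times
$$I_j\varepsilon^4b_j^{-4\beta}=\varepsilon^2x_j^{(1-2\beta)/(1+2\beta)}.$$
By (10) the total is $O(\varepsilon^2)$ if $\beta>1/2$. It is $O(\varepsilon^2\log n)$ if $\beta=1/2$.
- For $j=j_0+i$ with $-1\le i\le s-2$, we have $I_j\lesssim\varepsilon^{-2}2^{-i}$ and $\|\delta_k1_{\mathcal E}\|_{L^8}\lesssim(i+2)\varepsilon$. The total is $O(\varepsilon^2)$.
- For $i\ge s-1$, use $|\delta_k|\le1$. The total is $O(\varepsilon^{-2}2^{-s})=O(\varepsilon^2)$.

Insert these bounds in (7), and recall that $\Delta_n\le1$. ∎

### 6.4 Proof of Theorem 3

We use a hypercube of variance sequences, in the manner of Assouad (1983).

*The random variance sequence.* In this proof put $\bar\lambda_j=n2^{-j\gamma}$ and $x_j=\varepsilon_n^22^j\bar\lambda_j^2$. Let

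$$\mathcal J_n=\{j:\bar\lambda_j\le1,\ x_j\ge1\}.$$

This is an interval of integers with $|\mathcal J_n|\asymp\log n$, on which $n^{1/\gamma}\le2^j\le n^2$. At its first element $x_j=n^{1/\gamma+o(1)}$, and at its last $x_j\asymp1$. Restrict $n$ to a sequence of large sample sizes from the given set, so sparse that the $\mathcal J_n$ are disjoint.

For $j\in\mathcal J_n$, cut $J_j$ into $b_j$ equal intervals, where $b_j$ is now the largest power of two not exceeding $x_j^{1/(2\beta+1)}$. Since $x_j\le2^j$, their length is at least a positive power of $n$. Attach an independent fair coin $\tau_B\in\{0,1\}$ to each interval $B$. If $B$ starts at $k_0$, put

$$g_k=\eta_j\tau_B\,\frac{\min(k-k_0,\ k_0+|B|-k)}{|B|}\quad(k\in B),\qquad \eta_j=a_0\varepsilon_nb_j^{-\beta},$$

where $a_0\le1$ is a small constant. Put $g_k=0$ elsewhere, and $c_k^2=k^{-\gamma}\exp(g_k)$.

We have $0\le g\le1$, and $g$ vanishes at powers of two. For $j\in\mathcal J_n$ and $k,l\in[2^j,2^{j+1}]$,

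$$|g_l-g_k|\le\eta_j\min(1,b_j2^{-j}|l-k|)\le\varepsilon_n(2^{-j}|l-k|)^\beta.$$

Also $\varepsilon_n\lesssim\omega(\log k)$ for $k\le2n^2$. So $c\in\mathcal C(\beta,\omega)$ for every outcome $\tau$ of the coins.

*Resampling one octave.* Represent $X$ as $X^0=\vartheta+\kappa^{-1/2}\xi$ plus independent $G(0,A^{-1}-\kappa^{-1}I)$ noise. Given $\tau$, the coordinates of $X^0$ are independent.

The two possible laws of $(X_k^0)_{k\in B}$, with densities $f_0$ and $f_1$, have Kullback–Leibler divergence at most a constant times

$$|B|\bar\lambda_j^2\eta_j^2=a_0^2x_jb_j^{-2\beta-1}\le8a_0^2.$$

Choose $a_0$ so that their total variation distance is at most $1/2$.

Fix $j\in\mathcal J_n$. Let $\mathcal H$ be generated by $X^0$, the added noise, the randomization of $T_n$, and the coins outside $J_j$. Draw $\tau'$ as a conditionally independent copy of $\tau$ given $\mathcal H$. The events $\{\tau_B\ne\tau_B'\}$, $B\subset J_j$, are independent, and each has probability

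$$\int\frac{f_0f_1}{f_0+f_1}\ge\frac12\int\min(f_0,f_1)\ge\frac14.$$

Hence at least $b_j/8$ of them occur with probability at least $1/7$. This probability tends to one if $b_j\to\infty$.

*Separation of the Bayes rules.* By (5),

$$\vartheta^*_\tau-\vartheta^*_{\tau'}=V_{\tau'}v,\qquad v=(\Lambda_\tau\Lambda_{\tau'}^{-1}-I)y_\tau. \tag{13}$$

The vector $v$ is supported on $J_j$. Writing $P_{J_j}$ for the projection on this octave, (6) gives

$$\|P_{J_j}V_{\tau'}v\|\,\|v\|\ge v'V_{\tau'}v\gtrsim\bar\lambda_j\|v\|^2.$$

On the middle half of an interval with $\tau_B\ne\tau'_B$, we have $|v_k|\gtrsim\eta_j|y_{\tau,k}|$.

Given $\tau$, the covariance of $P_{J_j}y_\tau$ is at least $P_{J_j}/(4\kappa)$. Apply Anderson's inequality, the exponential bound for the lower tail of a chi-square, and a union bound. With probability tending to one, the sum of the $y_{\tau,k}^2$ over the middle half of $B$ is then at least $|B|/(16\kappa)$, simultaneously for all intervals in all octaves of $\mathcal J_n$.

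Define

$$|x|_j^2=\frac{\|P_{J_j}x\|^2}{2^{j/2}\bar\lambda_j},\qquad \varrho_j=\varepsilon_nx_j^{(1-2\beta)/(2+4\beta)}.$$

Note that $2^{j/2}\bar\lambda_j\eta_j^2\ge a_0^2\varrho_j$. We have therefore shown that, for a constant $a_1>0$,

$$|\vartheta_\tau^*-\vartheta_{\tau'}^*|_j^2\ge4a_1\varrho_j \tag{14}$$

with probability at least $1/7-o(1)$, uniformly in $j\in\mathcal J_n$.

Put $h_\tau=\sqrt n\,T_n-\vartheta_\tau^*$. If both $|h_\tau|_j^2$ and $|h_{\tau'}|_j^2$ are less than $a_1\varrho_j$, then (14) fails. Conditional independence and Jensen's inequality give

$$P(|h_\tau|_j^2<a_1\varrho_j)^2\le P(\text{(14) fails}).$$

So $|h_\tau|_j^2\ge a_1\varrho_j$ with probability at least $1/20$ for large $n$. This probability tends to one if $b_j\to\infty$.

*Choice of the loss.* For nonempty $\mathcal J\subset\mathcal J_n$, define $M$ by

$$x'Mx=\frac1{3\kappa\sqrt{|\mathcal J|}}\sum_{j\in\mathcal J}|x|_j^2.$$

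Since $\lambda_k\le3\bar\lambda_j$ on $J_j$, (6) gives $\operatorname{tr}[(MV_\tau)^2]\le1$ for every $\tau$.

If $\beta>1/2$, let $\mathcal J$ consist of the last element of $\mathcal J_n$, where $\varrho_j\asymp\varepsilon_n$. If $\beta=1/2$, let $\mathcal J=\mathcal J_n$. Then $\varrho_j=\varepsilon_n$, and with probability at least $1/40$ the bound $|h_\tau|_j^2\ge a_1\varepsilon_n$ holds for at least a fraction $1/40$ of the octaves. In both cases, for some $a_2>0$,

$$P(h_\tau'Mh_\tau\ge a_2r_n)\ge1/40.$$

The set of $\tau$ for which the conditional probability of this event is at least $1/80$ thus has probability at least $1/80$. Some $\tau$ belongs to infinitely many of these sets. The first bound of Lemma 1 proves the claim for this $\tau$.

If $\beta<1/2$, let $\mathcal J$ consist of the first element of $\mathcal J_n$. Then $b_j\to\infty$ and $\varrho_j\to\infty$, so $E\exp(-h_\tau'Mh_\tau/4)\to0$. By Fatou's lemma, the conditional expectation given $\tau$ has lower limit zero for almost every $\tau$. The second bound of Lemma 1, with $t$ arbitrarily large, gives $\limsup R_n=1$. ∎

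### 6.5 Proof of Theorem 4

Suppose $T_n$ is canonical. Consider variances $k^{-\gamma}\exp(g_k)$ with $0\le g\le1$, and indicate dependence on $g$ by a subscript.

Let $j=j(n)$ be the largest integer with $2^j(n2^{-j\gamma})^2\ge1$. On $J=J_j$ we have $\lambda_k\asymp2^{-j/2}$, uniformly in $g$. So a fixed small multiple of $P_J$ is admissible in Lemma 1 for all $g$.

Fix a finitely supported $g$ and an integer $s\ge2$. Put

$$g'=g+\psi,\qquad \psi_k=(1-|\log_2k-j|/s)_+.$$

For large $n$ the supports of $g$ and $\psi$ are disjoint. On the support of $\psi$ we have $\max\lambda_k\to0$ and $\sum\lambda_k^2=O(1)$, with constants depending on $s$. Hence the chi-square divergence between the two laws of the sequence $X^0$ of Section 6.4 is bounded. The data law under $g'$ is therefore contiguous to that under $g$.

By Lemma 1, $\|P_Jh_g\|\to0$ in probability under $g$. By contiguity this also holds under $g'$.

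As in (13), $\vartheta^*_{g'}-\vartheta_g^*=V_gv$, where $v_k=(\exp(\psi_k)-1)y_{g',k}$. Under $g'$ we have $\|v\|=O_P(2^{j/2})$, so (5) gives

$$\|P_J(V_g-\Lambda_g)v\|=O_P(2^{-j/2}).$$

On $J$ we have $\psi\ge1/2$, and the covariance of $y_{g'}$ is bounded below. So there is $a>0$, *independent of $g$ and $s$*, such that $\|P_J\Lambda_gv\|\ge3a$ with probability tending to one. Consequently, for all large $n$,

$$P_{g'}(\|P_Jh_{g'}\|>2a)>3/4.$$

Fix such an $n$. Suppose $g''$ has values in $[0,1]$ and agrees with $g'$ up to an index $k_1$. As $k_1\to\infty$, uniformly in $g''$, its data law converges in total variation to that of $g'$. Moreover, (13) and (6) give

$$E_{g'}\|\vartheta^*_{g''}-\vartheta^*_{g'}\|^2\lesssim n\sum_{k>k_1}k^{-\gamma}\to0.$$

So for $k_1$ large, every such $g''$ satisfies

$$P_{g''}(\|P_Jh_{g''}\|>a)>1/2. \tag{15}$$

Start with $g=0$ and repeat this construction for $s=2,3,\ldots$, each time placing the new $\psi$ beyond all earlier indices $k_1$. The limiting sequence satisfies $k(g_{k+1}-g_k)\to0$, so its prior belongs to the class. It also satisfies (15) for infinitely many $n$. By Lemma 1 the regret under this prior does not tend to zero, a contradiction. ∎

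### 6.6 Proof of Theorem 5

*Part 1.* Here $h_k$ equals $X_k/(1+\lambda_k)$ or $-\lambda_kX_k/(1+\lambda_k)$. So $h_k^2\gtrsim X_k^2$ wherever $\lambda_k\asymp1$.

In the polynomial case this holds on a whole octave $J_j$, with $j\to\infty$. Take $M=2^{-j/2}P_{J_j}$ in Lemma 1. Then $h'Mh\to\infty$ in probability, and the regret tends to one. In the exponential case it holds for at least one $k$. Take $M$ to be the projection on that coordinate, and use the first bound of Lemma 1.

*Part 2.* Put $t=\log n$, $m=\lceil\sqrt t\,\rceil$ and $N=\lceil t^{1.1}\rceil$. Regress $\log Z_k^2-E\log\chi_1^2$ on $(1,k)$ over $m<k\le t^{0.9}$. Use the fitted line as $\log\hat\lambda_k$ for $m<k\le N$ in (4).

If $c_k^2=a\exp(-bk)$, then $\lambda_k=n^{1-o(1)}$ on the range of the regression. The regression errors are thus i.i.d. and centered, up to a bias $n^{-1+o(1)}$. The slope has error $O_P(t^{-1.35})$, and so

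$$\max_{m<k\le N}|\log(\hat\lambda_k/\lambda_k)|=O_P(t^{-1/4}).$$

Let $\mathcal E$ be the event that this maximum is at most $t^{-1/8}$. We have $\sum q_k^2=O(1)$, while $\nu m$, $\sum_{k\le m}\lambda_k^{-1}$ and $\sum_{k>N}\lambda_k^2$ tend to zero. By (7) the regret tends to zero.

Finally, use this estimator if $Z_k^2<n\exp(-\sqrt k)$ at $k=\lfloor t^{0.9}\rfloor$, and use $\hat\theta_n$ otherwise. Under each prior in question, the correct estimator is selected with probability tending to one. ∎

### 6.7 Proof of Theorem 6

*Reduction to white noise.* We use the following published results. Let $f$ range over a Hölder ball of order greater than $1/2$, and in (b)–(d) let it be bounded below by a positive constant. Then the Le Cam distance between the experiment and the white noise model

$$Y=\Phi(\theta)+n^{-1/2}\,(\text{standard white noise}) \tag{16}$$

tends to zero, with the following drifts.

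- In (a), $\Phi=f$ on $[0,1]$ (Brown and Low (1996)).
- In (b) and (c), $\Phi=(4\pi)^{-1/2}\log f$ on $[-\pi,\pi]$ (Golubev, Nussbaum and Zhou (2010), Theorems 1.1 and 1.2; see also Grama and Nussbaum (1998)). Our Hölder balls embed in their Sobolev and Besov balls of slightly smaller order.
- In (d), $\Phi=2\sqrt f$ on $[0,1]$ (Nussbaum (1996)).

For $i\ge3$, let $\Theta_i$ be the set of $\theta$ for which $f$ has Hölder norm of order $1/2+1/i$ at most $i$, with $f\ge1/i$ in (b)–(d). Choose $i_n\to\infty$ so slowly that the Le Cam distance over $\Theta_{i_n}$ tends to zero. This choice does not involve the prior.

If $\gamma>2$, Kolmogorov's continuity criterion shows that $\Pi$-almost every $\theta$ lies in $\Theta_i$ for all large $i$. So $\Pi(\Theta_{i_n})\to1$. The Markov kernels in the two directions therefore transfer any estimator, and any competitor, with a change in average risk that is $o(1)$ uniformly over losses in $[0,1]$.

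It thus suffices to treat (16). In (a) and (b) its cosine coefficients are sufficient and give model (1), so Theorem 2 applies.

*Two properties of (c) and (d).* First, each point of $\Theta$ has an $\ell^1$ neighbourhood on which, for some $K$,

$$K^{-1}I\le\dot\Phi_t'\dot\Phi_t\le KI,\qquad \|\Phi(\theta)-\Phi(t)-\dot\Phi_t(\theta-t)\|_{L^2}\le K\|\theta-t\|_1\|\theta-t\|. \tag{17}$$

To see the first bound in (d), note that $\|\dot\Phi v\|_{L^2}^2$ is the variance of $\sum v_k\cos(k\pi x)$ under $f$. This is comparable to its variance under the uniform law.

In (c), the derivative of $\log f$ in the direction $(v_0,v_1,\ldots)$ is

$$\frac{v_0}{\sigma^2}+2\operatorname{Re}\frac{\sum_{k\ge1}v_kz^k}{1-\sum\alpha_kz^k},\qquad |z|=1.$$

The fraction is analytic in the disc and vanishes at zero. Its real part is therefore orthogonal to the constants and carries half of its squared norm. This gives the first bound in (c).

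In both models the remainder bound follows from Taylor's formula and $\|u^2\|_{L^2}\le\|u\|_\infty\|u\|_{L^2}$.

Second, there is an estimator $\check\theta$ with

$$\|\check\theta-\theta\|=O_P(n^{-2/5})\quad\text{whenever }\sum k^4\theta_k^2<\infty, \tag{18}$$

and this condition holds almost surely if $\gamma>5$. Indeed, the even periodic extension of $\Phi(\theta)$ then has two square integrable derivatives. Projection of $Y$ on the first $\lceil n^{1/5}\rceil$ cosines estimates its coefficients with $\ell^2$ error $O_P(n^{-2/5})$ and $\ell^1$ error $o_P(1)$.

In (d), $\theta$ consists of the nonconstant cosine coefficients of $2\log\Phi$. In (c), if $\log f=w_0+2\sum w_k\cos kx$, then

$$\sigma^2=2\pi\exp(w_0),\qquad 1-\sum\alpha_kz^k=\exp\Big(-\sum_{k\ge1} w_kz^k\Big).$$

Both inverse maps are $\ell^2$-Lipschitz on small $\ell^1$ neighbourhoods, which proves (18).

*The starting octave.* With $k=\lceil\log n\rceil$, put $\check\gamma=-\log\check\theta_k^2/\log k$. Under $\Pi_c$, and hence under $\Pi$, we have $-\log\theta_k^2/\log k\to\gamma$ in probability. By (18), $\check\gamma\to\gamma$ in probability too.

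Draw $u_0$ uniformly from $(0,1)$ and put $\hat\rho=\lceil\check\gamma+1+u_0\rceil-u_0$. For almost every $u_0$, with probability tending to one, $\hat\rho$ equals a constant $\rho\in(\gamma+1,\gamma+2)$. By conditioning on $u_0$ and using bounded convergence, we may treat $\rho$ as deterministic.

Take $j_1=\lfloor\rho^{-1}\log_2n\rfloor$ and $m=2^{j_1}-1$. Since $\gamma>5$, we have $6<\rho<2\gamma-3$, and Lemma 3 applies.

*Linearization.* Generate

$$t=P_m(\check\theta+n^{-3/8}\xi^0).$$

By (18), replacing $\check\theta$ by $\theta$ here changes the joint law of $(\theta,Y,t)$ by $o(1)$ in total variation. After this replacement, $n^{3/8}t$ is the variable $W$ of Section 6.2.

Taking expectations under $\Pi_c$ gives the following bounds in probability, which then also hold under $\Pi$:

$$\|t-\theta\|=O_P\big(m^{1/2}n^{-3/8}+m^{(1-\gamma)/2+o(1)}\big),\qquad \|t-\theta\|_1=O_P\big(mn^{-3/8}+m^{1-\gamma/2+o(1)}\big).$$

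Thus $\|t-\theta\|_1\to0$ in probability, and

$$\sqrt n\,\|t-\theta\|_1\|t-\theta\|=O_P\big(m^{3/2}n^{-1/4}+n^{1/2}m^{3/2-\gamma+o(1)}\big)=o_P(1).$$

By (17), replacing the drift in (16) by $\Phi(t)+\dot\Phi_t(\theta-t)$ again costs $o(1)$ in total variation.

Put $A(W)=\dot\Phi_t'\dot\Phi_t$ and

$$X=\sqrt n\,\big[t+A(W)^{-1}\dot\Phi_t'(Y-\Phi(t))\big].$$

In the linearized model, $(W,X)$ is the experiment of Section 6.2. Given $W$, the rest of $Y$ is noise independent of $(\theta,X)$. Every competitor is therefore a randomized function of $(W,X)$. The event $t\notin\Theta$ has vanishing probability under $\Pi$; on it we complete the enlarged experiment with $A(W)=I$.

Let $\kappa(W)$ be the least integer for which $A(W)$ satisfies the bounds in (1). Apply (4) with $A(W)$, $\kappa(W)$ and the present $j_1$.

For each fixed integer $\kappa$, use Lemma 3 with $A(W)$ replaced by $I$ outside $\{\kappa(W)=\kappa\}$. Since $\Delta_n$ is defined conditionally on $W$, this shows that

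$$E[\Delta_n1\{\kappa(W)\le\kappa_0\}]\to0\quad\text{for every }\kappa_0.$$

Finally, $E[\pi_n1\{\kappa(W)>\kappa_0\}]$ is the probability of $\{\kappa(W)>\kappa_0\}$ under $\Pi$. By (17), its upper limit tends to zero as $\kappa_0\to\infty$. Hence (8) tends to zero. ∎
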